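# The Effective Dimension of Category-Specific Effects in Cumulative Ordinal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $p$ covariates and $k$ response categories, an ordinal model in which all effects are category-specific has about $pk$ parameters. It is therefore commonly regarded as being as complex as a multinomial model. We show that this is wrong for the cumulative model, provided that its ordering constraint is imposed on the whole, known support of the covariates. If the covariates and the link have log-concave densities, unpenalized maximum likelihood estimates the response probabilities in Hellinger distance from $p+k\sqrt p$ observations, up to logarithmic factors, whatever the true coefficients are. More generally, $s+k+\sqrt m\,\min(k,L)$ observations suffice, again up to logarithmic factors, for a model with $s$ nonzero effects, $m$ category-specific effects and intercept range $L$. A penalized estimator attains this without knowing the effect types. Matching lower bounds are given for the logit link and uniform covariates on a cube. By contrast, the sequential and the adjacent categories logit model need of order $pk$ observations for every log-concave covariate distribution.

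**Keywords:** Effect Type Selection, Partial Proportional Odds Model, Ordinal Regression, Minimax Rate, Sample Complexity, Log-Concavity.

## 1. Introduction

The cumulative models of McCullagh (1980) are the standard tool for regression with an ordered response, such as a rating or the stage of a disease. In their basic form, each covariate has one *global* coefficient. When this fits poorly, some or all covariates are given *category-specific* coefficients (Brant, 1990; Peterson & Harrell, 1990). The same choice arises in sequential and adjacent categories models.

Pößnecker & Tutz (2016) call this choice *effect type selection*. They propose the Effect Type Lasso (ETL) for all three families and prove an oracle property for a fixed number $p$ of covariates and $k$ of categories. Their motivation is a count of parameters. The general model, in which all effects are category-specific, has as many parameters as the multinomial logit model, and they conclude that it makes no use of the ordering. Behind this lies a question that asymptotics in fixed dimension cannot answer: how many observations does a given allocation of effect types require?

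In this paper, we answer this question for cumulative models with log-concave covariates and link densities. Suppose that $s$ effects are nonzero, that $m$ of them are category-specific, and that the intercepts span an interval of length $L$. The parameter count is of order $s+k+mk$. We show that it has to be replaced by

$$d_{\rm eff}=s+k+\sqrt m\,\min(k,L). \tag{1}$$

Up to logarithmic factors, $d_{\rm eff}$ observations suffice to estimate the response probabilities to a fixed accuracy. For the logit link and uniform covariates on a cube, this cannot be improved. For the general model, one obtains the following sample sizes, up to logarithmic factors.

| General model | Sample size |
|---|---|
| cumulative, arbitrary coefficients | $p+k\sqrt p$ |
| cumulative, bounded intercept range | $p+k$ |
| sequential or adjacent categories logit | at least $pk$ |

The second entry is the order of the number of parameters of the proportional odds model. The first two entries assume no sparsity of the category-specific effects. They rest on the requirement that cumulative probabilities be ordered on the whole support of the covariates, and we show that the rates are lost if this support is unknown.

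Previous work has recognized that the ordering requirement is restrictive. Tutz & Berger (2020) count it among the drawbacks of the general model. For quantile regression on a box, Szendrei et al. (2024) observe that the non-crossing constraint of Bondell et al. (2010) is a fused lasso constraint. We are not aware of earlier work that determines the resulting sample complexity of an ordinal model.

Section 2 fixes the models and the loss. Section 3 contains the upper bounds, their consequences for effect type selection and a discussion of related concepts. Lower bounds are given in Section 4. All proofs are collected in the Appendix.

## 2. Ordinal Response Models

### 2.1. Category-Specific Effects

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^p$, $Y\in\{1,\dots,k\}$ and $k\ge3$. With $q=k-1$, the linear predictors are

$$\eta_t(x)=\beta_{t0}+\sum_{j=1}^p x_j\beta_{tj},\qquad t=1,\dots,q .$$

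For a distribution function $F$, the *cumulative* model sets $\mathbb P(Y\le t\mid x)=F(\eta_t(x))$. The *sequential* model uses $F(\eta_t(x))$ for $\mathbb P(Y=t\mid Y\ge t,x)$, and the *adjacent categories* model uses it for $\mathbb P(Y=t\mid Y\in\{t,t+1\},x)$.

The effect of covariate $j$ is zero if $(\beta_{1j},\dots,\beta_{qj})$ vanishes, global if this vector is constant and nonzero, and category-specific otherwise. We write $s(\beta)$ for the number of nonzero effects, $m(\beta)$ for the number of category-specific effects, and $L(\beta)=\beta_{q0}-\beta_{10}$ for the intercept range.

### 2.2. The Ordering Constraint

A cumulative model defines probabilities on a covariate region $K$ if $\beta$ lies in the convex cone

$$\Theta=\{\beta:\ \eta_1(x)\le\dots\le\eta_q(x)\ \text{ for all }x\in K\}.$$

For $\beta\in\Theta$, let $\pi_\beta$ have the components $\pi_t(x)=F(\eta_t(x))-F(\eta_{t-1}(x))$, where $\eta_0=-\infty$ and $\eta_k=\infty$. For $K=[-1,1]^p$, the constraint reads

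$$\sum_{j=1}^p|\beta_{tj}-\beta_{t-1,j}|\le\beta_{t0}-\beta_{t-1,0},\qquad t=2,\dots,q. \tag{2}$$

Let $\pi^*_t(x)=\mathbb P(Y=t\mid X=x)$ be the true probabilities, which need not follow the model. Let $l(\beta)$ and $l^*$ be the loglikelihoods of $\pi_\beta$ and $\pi^*$. The loss is the squared Hellinger distance

$$h^2(u,v)=\mathrm E\sum_{t=1}^k\Big(\sqrt{u_t(X)}-\sqrt{v_t(X)}\Big)^2 .$$

Throughout, $\Lambda=\log(nkp)$. The letters $c,C$ denote positive constants that depend at most on $F$ and may change from line to line.

## 3. The Effective Dimension of the Cumulative Model

### 3.1. Main Result

**Assumption A.** $X$ has mean zero and a log-concave density with support $K$, and $F$ has a log-concave density $f$.

This covers the logit, probit and complementary log-log links. The covariates may be correlated, and they may be uniform on any convex body. Define

$$r(s,m,L)=\min\left\{1,\ \frac{s+k}{n}+\min\left[\frac{km}{n},\ \Big(\frac kn\Big)^{1/3}+\Big(\frac{\sqrt m\,\min(k,L)}{n}\Big)^{1/2}\right]\right\}$$

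and $r(\beta)=r(s(\beta),m(\beta),L(\beta))$.

**Theorem 1.** *Under Assumption A, there is a constant $C_F$, depending only on $F$, such that with probability at least $1-2/n$, simultaneously for all $\beta\in\Theta$,*

$$h^2(\pi_\beta,\pi^*)\le\frac{2\,(l^*-l(\beta))}{n}+C_F\Lambda^{10}\,r(\beta). \tag{3}$$

The theorem requires no bound on the coefficients, no lower bound on the category probabilities and no relation between $n$, $p$ and $k$. The power of $\Lambda$ has not been optimized. Since $r\le3(d_{\rm eff}/n)^{1/3}$, the last term is small once $n$ exceeds $d_{\rm eff}$ by a logarithmic factor.

If $(k/n)^{1/3}>(k\sqrt m/n)^{1/2}$, then $km/n\le(k\sqrt m/n)^{1/2}$. Hence, for $m\ge1$,

$$r(s,m,\infty)\asymp\min\left\{1,\ \frac sn+\min\Big[\frac{km}n,\Big(\frac{k\sqrt m}{n}\Big)^{1/2}\Big]\right\}. \tag{4}$$

The square root in (1) arises as follows. Every difference $\eta_t-\eta_{t'}$ with $t>t'$ is an affine function that is nonnegative on $K$. Up to logarithms, such a function with mean $a\ge1$ can be described to accuracy one by $\min(m,a^2)\le\sqrt m\,a$ bits. The last bound is linear in $a$, so it can be summed along the ordered predictors.

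### 3.2. Consequences for Effect Type Selection

Since maxima need not be attained, a *maximizer* will mean a point at which the objective is within one of its supremum.

**Corollary 1.** *Let Assumption A hold and let $\pi^*=\pi_{\beta^*}$ with $\beta^*\in\Theta$. On the event of Theorem 1, one has the following.*

*a) **No selection:** Every maximizer $\hat\beta$ of $l$ over $\Theta$ satisfies*

$$h^2(\pi_{\hat\beta},\pi^*)\le C\Lambda^{10}\,r(p,p,L(\hat\beta))\le C\Lambda^{10}\Big(\frac pn+\Big(\frac{k\sqrt p}{n}\Big)^{1/2}\Big).$$

*b) **Penalized estimation:** For any penalty $J\ge0$, in particular the ETL penalty, maximizers of $l-J$ over $\Theta$ satisfy the same bounds with the additional term $2J(\beta^*)/n$.*

*c) **Adaptive selection:** Every maximizer $\tilde\beta$ of $l(\beta)-\tfrac12C_Fn\Lambda^{10}r(\beta)$ over $\Theta$ satisfies*

$$h^2(\pi_{\tilde\beta},\pi^*)\le C\Lambda^{10}r(\beta^*).$$

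*d) **Bounded signal:** Let $F$ be strictly increasing, and let $\eta^*_1(X)$ and $\eta^*_q(X)$ have second moments at most $B^2$. There are $L_B,c_B>0$, depending only on $B$ and $F$, such that $\Lambda^{10}r(p,p,L_B)\le c_B$ implies $L(\hat\beta)\le L_B$ in part a).*

The estimator in a) solves a concave maximization problem (Pratt, 1981) and has no tuning parameter. By d), it needs only $p+k$ observations, up to logarithms, when the signal is bounded. It can thus be consistent with almost $n^2$ parameters.

The estimator in c) searches over all $3^p$ allocations of effect types and allows $p$ to be much larger than $n$. Unlike AIC, BIC and the ETL penalty, its penalty is not additive over covariates. For bounded $L$, one has $d_{\rm eff}\asymp s+k$ whatever $m$ is. In that case, removing variables lowers the order of $d_{\rm eff}$, whereas replacing category-specific effects by global ones does not.

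### 3.3. Arbitrary Bounded Covariates

Assumption A excludes discrete covariates. On a box, the covariate distribution can be left completely free, and the exponent $1/3$ improves to $1/2$. The price is a stronger dependence on $L$.

**Theorem 2.** *Let $F$ be logistic and let $X$ have any distribution on $K=[-1,1]^p$. With probability at least $1-1/n$, all $\beta\in\Theta$ with $\max_{0\le j\le p}|\beta_{1j}|\le n$ satisfy*

$$h^2(\pi_\beta,\pi^*)\le\frac{2\,(l^*-l(\beta))}{n}+C\left[\frac{(1+s+L)\Lambda}{n}+\Big(\frac{(1+L)(k+L)\Lambda}{n}\Big)^{1/2}\right],$$

*where $s=s(\beta)$ and $L=L(\beta)$.*

### 3.4. Related Concepts

McKinley et al. (2015) enforce the ordering over the covariate range in a Bayesian approach to effect type selection. Faletto & Bien (2023) penalize differences of adjacent coefficients and obtain consistency under sparsity. For the multinomial logit model, the minimax bounds of Abramovich et al. (2021) involve the product of the numbers of classes and relevant covariates. Theorem 4a) below is a bound of the same kind.

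Our proofs borrow three ideas. Likelihood ratios are controlled by code lengths and upper envelopes, as in Barron & Cover (1991) and Wong & Shen (1995). The random rounding in Theorem 2 is a Poisson version of Maurey's method (Pisier, 1981), which Li & Barron (2000) applied to loglikelihoods. The extension from the box to all log-concave distributions rests on the Gaussian comparison of Eldan & Lehec (2014) and Bizeul & Klartag (2025); see Bizeul (2026) for its sharp form. The new steps are the coding of a whole ordered chain of predictors, the removal of all bounds on their scale, and the matching lower bounds for the cumulative model.

## 4. Lower Bounds

In this section, $F$ is logistic and $k\ge4$. An estimator may return any conditional distribution. Let $R(s,m,L)$ be the minimax risk $\inf_{\hat\pi}\sup_\beta\mathrm E\,h^2(\hat\pi,\pi_\beta)$ over all $\beta\in\Theta$ with $s(\beta)\le s$, $m(\beta)\le m$ and $L(\beta)\le L$.

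**Theorem 3.** *Let $X$ be uniform on $K=[-1,1]^p$, and let $1\le m\le s\le p$, $s\ge2$ and $1\le L\le\infty$. Then*

*a) $R(s,m,\infty)\ge c\,r(s,m,\infty)$;*

*b) $R(s,m,L)\ge c\min\{1,\ s/n+\min[km/n,(k/n)^{1/2}]\}$, even if all coefficients are bounded by one;*

*c) $R(s,m,L)\ge c$ whenever $n\le s+k+\sqrt m\,\min(k,L)$.*

By c), the sample size (1) is sharp up to logarithmic factors throughout this range of $s,m,L$. By a), the minimax rate without any restriction on the size of the coefficients is (4), again up to logarithms. For $s=m=p$, it is attained by maximum likelihood. For bounded $L$ and bounded coefficients, Theorems 1 and 2 show that the rate in b) is sharp in the same sense.

The next result shows that both the cumulative form and the knowledge of $K$ matter.

**Theorem 4.**

*a) Let $X$ have mean zero and any log-concave density. In the general sequential logit model and the general adjacent categories logit model, the minimax risk is at least $c\min(1,kp/n)$. This holds even if all intercepts are equal and $\operatorname{Var}\eta_t(X)\le1$ for all $t$.*

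*b) For every estimator that uses the data only, there are a centered log-concave covariate distribution and a cumulative logit model, ordered on its support and with $L(\beta)\le1$, under which the risk is at least $c\min(kp/n,1/\Lambda)$.*

For example, let $p=k$ and $n=p^2$. With known $K$, Corollary 1a) gives a risk of order at most $n^{-1/8}$, up to logarithms. With unknown $K$, no estimator achieves a smaller order than $1/\log n$. This applies in particular to fits that check the ordering only at the observed covariate values.

## 5. Concluding Remarks

The cost of category-specific effects depends on the model family. In sequential and adjacent categories logit models, the parameter count is a valid lower bound. In cumulative models with log-concave covariates on a known region, the ordering reduces the required sample size to (1). The reason is that a cumulative model which is valid on a high-dimensional region is a much smaller family than its dimension suggests. Whether that family contains the truth remains a modeling assumption.

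Our results concern the response probabilities, and we do not claim exact recovery of the effect types. Because of the logarithmic factors, the bounds are not numerical sample size formulas. For intermediate $L$, the required sample size has been determined, but the exact exponents of the rate remain open. It also remains open whether a convex penalty can replace the search in Corollary 1c).

## A. Proofs

### A.1. Preliminaries

We write $\|\cdot\|$ for the $L_2$-norm of a random variable, or of a function of $X$, and $|\cdot|$ for the Euclidean norm. The following known facts are used.

**(F1)** A nonzero real log-concave variable $Z$ satisfies $\mathbb P(|Z|\le\rho\|Z\|)\le C\rho$ (Carbery & Wright, 2001) and $\mathrm E\exp(|Z|/(C\|Z\|))\le2$ (Borell, 1974). If $Z\ge0$, then $\operatorname{Var}Z\le(\mathrm EZ)^2$ (Barlow & Proschan, 1975).

**(F2)** Let $V$ be isotropic and log-concave in $\mathbb R^p$, let $G$ be standard normal, and let $\psi$ be finite, nonnegative, convex and positively homogeneous. Then

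$$(C\log 2p)^{-1}\,\mathrm E\psi(G)\le\mathrm E\psi(V)\le C\log(2p)\,\mathrm E\psi(G).$$

This is Theorem 1.5 of Bizeul & Klartag (2025), combined with the bound of Klartag (2023) on the Poincaré constant.

**(F3)** For such $V$ and every 1-Lipschitz $\phi$, one has $\mathrm E\exp\big((\phi(V)-\mathrm E\phi(V))/(C\log2p)\big)\le2$ (Gromov & Milman, 1983; Klartag, 2023).

**(F4)** With $w(T)=\mathrm E\sup_{b\in T}b^\top G$, a bounded set $T$ contains a $\delta$-net of log-cardinality at most $Cw(T)^2/\delta^2$. This is Sudakov's inequality (Ledoux & Talagrand, 1991).

A *code* on a countable set is a nonrandom function $\operatorname{len}$ with $\sum e^{-\operatorname{len}}\le1$. Lengths add when objects are listed one after another. For $u=(u_1,\dots,u_k)$, put $\|u\|_1=\mathrm E\sum_t|u_t(X)|$.

**Lemma 1.** *Fix a code on a countable family of bounded nonnegative functions $u$. With probability at least $1-1/n$, all members satisfy*

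$$n\,h^2(u,\pi^*)\le l^*-\sum_i\log u_{Y_i}(X_i)+n(\|u\|_1-1)+2\operatorname{len}(u)+2\log n .$$

*Proof.* One has

$$\mathrm E\sqrt{u_Y(X)/\pi^*_Y(X)}\le\tfrac12\big(\|u\|_1+1-h^2(u,\pi^*)\big)\le\exp\big(\tfrac12(\|u\|_1-1-h^2(u,\pi^*))\big).$$

By Markov's inequality for the product over $i$, the claim fails for $u$ with probability at most $e^{-\operatorname{len}(u)}/n$. Sum over $u$. □

### A.2. Proof of Theorem 1

Let $N=C_0nkp$, where $C_0$ is a large integer depending on $F$. An integer of modulus at most $N^{10}$ can be coded with length $C\Lambda$.

A finite family of functions $g_\nu$ is said to be *coded with accuracies $\gamma_\nu$ at cost $\Gamma$* if there are functions $g'_\nu$, specified by a code word of length at most $\Gamma$, with the following property. The *bad set*

$$\{x\in K:\ |g_\nu(x)-g_\nu'(x)|>\gamma_\nu\text{ for some }\nu\}$$

contains at most $\Gamma$ of the $X_i$ and has probability at most $\Gamma N^{-5}$. Other points of $K$ are called *good*. Costs add when families are joined. Other accuracies than one are obtained by rescaling.

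**Lemma 2.** *There is a code such that, with probability at least $1-1/n$, the following holds. Every affine $g$ with at most $j$ nonzero slopes and $\|g\|\le N^5$ can be coded with accuracy one at cost $C\Lambda^6(1+j)$. If in addition $g\ge0$ on $K$ and $a=\mathrm Eg(X)$, the cost is at most $C\Lambda^6\min\{1+j,(1+a)^2\}$.*

*Proof.* Let $V$ and $V_i$ be the isotropic linear images of $X$ and $X_i$.

For each set of $j$ coordinates, take an $N^{-3}$-net, in the norm $\|\cdot\|$, of the affine functions of these coordinates with norm at most $N^5$. It has at most $(3N^8)^{j+1}$ elements. Every affine $g$ satisfies $|g(X)|\le\|g\|(1+|V|^2)^{1/2}$, and $\mathbb P(1+|V|^2>N^6)\le N^{-5}$. This proves the first claim outside an event of probability $nN^{-5}$.

For the second claim, let $T=\{b:1+b^\top V\ge0\text{ a.s.}\}$. This set is convex and contains zero. By (F1), it lies in the unit ball. The function $\psi(v)=\sup_{b\in T}(-b^\top v)$ satisfies $\psi(V)\le1$, so (F2) gives $w(T)\le C\Lambda$.

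Now $g(X)=a+b^\top V$ with $b\in AT$ and $A=\max(1,\lceil a\rceil)\le N^5$. Let $\delta=1/(C_1\Lambda^2)$ with a large constant $C_1$. Round $a$ to an integer, and replace $b$ by a nearest point $b'$ of a $\delta$-net of $AT$. By (F4), the result has code length at most $CA^2\Lambda^6$. The error $b-b'$ lies in

$$U=\{u\in AT-AT:\ |u|\le\delta\},\qquad w(U)\le CA\Lambda .$$

For $u\in U$, (F3) gives $\mathbb P(|u^\top V|>1/2)\le N^{-5}$.

It remains to count sample points. If some $u\in U$ has $|u^\top V_i|>1/2$ for $d$ indices, there are a set $I$ of size $d$ and signs $e_i$ such that

$$\Phi=\sup_{u\in U}\ u^\top\sum_{i\in I}e_iV_i>d/2 .$$

Fix $I$ and the signs. The vector $d^{-1/2}\sum_Ie_iV_i$ is isotropic and log-concave. By (F2), $\mathrm E\Phi\le C\sqrt d\,A\Lambda^2\le d/4$ for $d=\lceil C_2A^2\Lambda^4\rceil$ with large $C_2$.

Moreover, $\Phi$ is $\delta$-Lipschitz in each $V_i$. Applying (F3) to its $d$ martingale differences yields $\mathrm Ee^{\theta(\Phi-\mathrm E\Phi)}\le2^d$ with $\theta=C_1\Lambda/C$. A union bound over the at most $(2n)^d$ choices of $I$ and the signs gives a probability of at most $(4ne^{-\theta/4})^d\le N^{-6}$, if $C_1$ is large. A further union bound over $A$ completes the proof. □

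From now on, we work on the event of Lemma 2.

**Lemma 3.** *Let $g_1\le\dots\le g_{q'}$ on $K$ be affine, where $q'\le k$. Suppose that their slopes differ in at most $m$ coordinates and that $\mathrm E(g_{q'}-g_1)(X)\le H\le N^4$. Then the family of all differences $g_t-g_{t'}$ can be coded with accuracy one at cost*

$$C\Lambda^8\big(k+\min\{km,\sqrt m\,H\}\big).$$

*Proof.* Consider the dyadic increments $g_{(i+1)2^j+1}-g_{i2^j+1}$. There are at most $2k$ of them, on at most $\bar\jmath=\lceil\log_2k\rceil$ levels $j$. They are nonnegative, and their means sum to at most $H$ on each level. Each $g_t-g_1$ is a sum of at most $\bar\jmath$ increments. It therefore suffices to apply Lemma 2 to $2\bar\jmath$ times each increment. The norms are at most $N^5$ by (F1). Finally,

$$\min\{1+m,(1+a)^2\}\le\min\{1+m,\ 4+3\sqrt m\,a\}. \tag{5}$$

This is clear if $a\le1$ or $m=0$, and otherwise follows by taking the geometric mean. Summing (5) over the increments gives the claim. □

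**• Reduction to envelopes.** Fix $\beta\in\Theta$ with values $s,m,L$, and let $\varepsilon\in\{1/n,2/n,\dots,1\}$. We shall code some functions at a cost $\Gamma$ and build from the code word an *envelope* $u$ such that

$$\frac1N\le u_t\le2,\qquad\pi_t(x)\le u_t(x)\ \text{ for good }x,\qquad\|u-\pi_\beta\|_1\le C\Lambda\varepsilon .$$

Then $l(\beta)\le\sum_i\log u_{Y_i}(X_i)+\Gamma\log N$. Lemma 1 and the inequality $h^2(\pi_\beta,\pi^*)\le2h^2(u,\pi^*)+2\|u-\pi_\beta\|_1$ give

$$h^2(\pi_\beta,\pi^*)\le\frac{2(l^*-l(\beta))}n+C\Lambda\Big(\varepsilon+\frac{\Gamma+1}n\Big). \tag{6}$$

The function $u\equiv1/k$, with all $n$ points treated as bad, gives (3) with $r(\beta)$ replaced by one.

Each code word below starts with $O(k)$ integers that specify the case, $\varepsilon$, and all indices and accuracies. All costs are at most $CN^3$. Hence $k$ times the probability of the bad set is at most $C/n\le C\varepsilon$.

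Let $\xi\sim F$ be independent of $X$. Put $\sigma=\min_t\|\eta_t(X)-\xi\|\ge(\operatorname{Var}\xi)^{1/2}$, and let the minimum be attained at $t_*$.

**• Case I (an envelope for every $\beta$).** Let $\rho=\varepsilon/k$ and

$$W_t=\frac{\eta_t(X)-\xi}{\sigma}=W_{t_*}+\Delta_t(X),\qquad\mu_t=\mathrm E\Delta_t(X).$$

The functions $\Delta_t$ increase with $t$ on $K$, and $\Delta_{t_*}=0$. Since $\|W_t\|\ge1=\|W_{t_*}\|$ and $\|W_t\|\ge|\mu_t|-1$, one has

$$1+|\mu_t|\le3\|W_t\|. \tag{7}$$

*Truncation.* Call $t$ *high* if $\mu_t>\rho^{-2}$, *low* if $\mu_t<-\rho^{-2}$, and *regular* otherwise. For regular $t$, put $\tilde\Delta_t=\Delta_t$. If $t_+$ is the first high index, let $\tilde\Delta_t$, for all high $t$, be the convex combination of $\Delta_{t_+-1}$ and $\Delta_{t_+}$ that has mean $\rho^{-2}$. Treat low indices symmetrically. The $\tilde\Delta_t$ are still ordered. The variable $\tilde W_t=W_{t_*}+\tilde\Delta_t(X)$ is at most $W_t$ for high $t$ and at least $W_t$ for low $t$.

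*Coding.* Define $j(t)$ by $2^{j(t)}\le1+|\mathrm E\tilde\Delta_t(X)|<2^{j(t)+1}$, and put $\gamma_t=\rho2^{j(t)}$. Only $C\Lambda$ values $j$ are possible. For each of them, the chain $\{\tilde\Delta_t:j(t)\le j\}$ contains $\tilde\Delta_{t_*}=0$, and its means span a range of at most $\min(2^{j+2},L/\sigma)$. Apply Lemma 3 to this chain divided by $\rho2^{j-1}$, so that $H\le8\min(1,L/\sigma)/\rho$. This codes every $\tilde\Delta_t$ with accuracy $\gamma_t/2$.

Next, code $\eta_{t_*}/\sigma$, whose norm is at most $C$, with accuracy $\rho/4$ by Lemma 2. Round $1/\sigma$ to a multiple of $N^{-3}$. We obtain coded functions $W_t'$ of $(x,\xi)$ with $|W'_t-\tilde W_t|\le\gamma_t$ whenever $x$ is good and $|\xi|\le N$. The total cost is

$$\Gamma_{\rm I}\le C\Lambda^9\Big(s+k+\min\Big\{km,\ \frac{k\sqrt m}{\varepsilon}\min\Big(1,\frac L\sigma\Big)\Big\}\Big).$$

*Envelope.* Let

$$E_t=\{W_t\ge0\},\qquad E_t^-=\{W_t'\ge\gamma_t\},\qquad E^+_t=\{W'_t\ge-\gamma_t\},$$

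except that $E_t^+$ is the whole space for high $t$ and $E_t^-$ is empty for low $t$. All three sets are empty for $t=0$ and the whole space for $t=k$. Put

$$u_t(x)=\frac1N+\mathbb P\big(E_t^+\setminus E_{t-1}^-\mid X=x\big).$$

For good $x$ and $|\xi|\le N$, one has $E_t^-\subset E_t\subset E_t^+$. Since $\pi_t(x)=\mathbb P(E_t\setminus E_{t-1}\mid X=x)$ and $\mathbb P(|\xi|>N)\le1/N$, it follows that $\pi_t(x)\le u_t(x)$ for good $x$.

It remains to bound the gaps $E_t^+\setminus E_t^-$, restricted to good $x$ and $|\xi|\le N$. For regular $t$, the gap lies in $\{|W_t|\le2\gamma_t\}$. By (7) and (F1), this set has probability at most $C\rho$.

For high $t$, one has $1/(2\rho)\le\gamma_t\le2/\rho$, and the gap lies in

$$\{\tilde W_t<2\gamma_t\}\subset\{W_{t_*}<-\gamma_t\}\cup\{0\le\tilde\Delta_t(X)<3\gamma_t\}.$$

The first set has probability at most $4\rho^2$. The second has probability at most $C\rho$ by (F1), because $\|\tilde\Delta_t\|\ge\rho^{-2}$. Low indices are symmetric. Each gap affects two categories, so $\|u-\pi_\beta\|_1\le Ck\rho+C/n\le C\varepsilon$.

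**• Case II (an envelope for $L\le k$ and $\sigma\le k$).** Here $\|\eta_{t_*}\|\le k+C$. By Lemmas 2 and 3, all $\eta_t$ can be coded by functions $\eta_t'$ with accuracy $\varepsilon$ at cost $C\Lambda^8(s+k+\sqrt mL/\varepsilon)$.

For $2\le t\le q$, let $\delta_t=\eta_t-\eta_{t-1}$ and $a_t=\beta_{t0}-\beta_{t-1,0}$. We also code $\delta_t$ by a function $\delta'_t$ with accuracy

$$\tau_t=\varepsilon\min\{1,(\lfloor ka_t\rfloor+1)/k\}.$$

Since $a_t/\tau_t\le\max(1,a_t)/\varepsilon$, Lemma 2 and (5) bound this cost by $C\Lambda^6(\varepsilon^{-2}+\sqrt m\,a_t/\varepsilon)$. In total,

$$\Gamma_{\rm II}\le C\Lambda^8\big(s+k/\varepsilon^2+\sqrt m\,L/\varepsilon\big).$$

Put $u_1=1/N+F(\eta_1'+\varepsilon)$, $u_k=1/N+1-F(\eta_q'-\varepsilon)$ and, for $2\le t\le q$,

$$u_t=\frac1N+\sup_{|v|\le\varepsilon}\big[F(\eta'_t+v)-F(\eta'_t+v-\delta_t'-\tau_t)\big]_+ .$$

Let $f_y(z)=\sup_{|v|\le y}f(z+v)$. At good points, with $\tau_1=\tau_k=0$,

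$$\pi_t\le u_t\le\frac1N+\int_{\eta_{t-1}}^{\eta_t}f_{2\varepsilon}(z)\,dz+2\tau_tf_4(\eta_{t-1}).$$

As $f$ is unimodal, $\int f_{2\varepsilon}\le1+4\varepsilon\sup f$. As $f$ is log-concave, $f_4(z)\le Ce^{-c|z|}$, so that (F1) gives $\mathrm Ef_4(\eta_t(X))\le C/(1+|\beta_{t0}|)$. Furthermore,

$$\sum_{t=2}^q\frac{\tau_t}{1+|\beta_{t-1,0}|}\le\varepsilon+2\varepsilon\int_{\beta_{10}}^{\beta_{q0}}\frac{dz}{1+|z|}\le C\Lambda\varepsilon .$$

Hence $\|u-\pi_\beta\|_1\le C\Lambda\varepsilon$.

**• Choice of $\varepsilon$.** Case I with $\varepsilon=1/n$ bounds the last term of (6) by $C\Lambda^{10}(s+k+km)/n$.

If $L>k$ or $\sigma>k$, then $k\min(1,L/\sigma)\le\min(k,L)$ and we use Case I. Otherwise we use Case II. Either way, the last term of (6) is at most

$$C\Lambda^{10}\Big(\frac sn+\varepsilon+\frac{k}{n\varepsilon^2}+\frac{\sqrt m\,\min(k,L)}{n\varepsilon}\Big).$$

Take $\varepsilon=(k/n)^{1/3}+(\sqrt m\min(k,L)/n)^{1/2}$, rounded up to a multiple of $1/n$. If this exceeds one, the bound from $u\equiv1/k$ applies instead. This proves (3) on the intersection of the events of Lemmas 1 and 2. □

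### A.3. Proof of Corollary 1

Parts a) to c) follow from (3) and (4) by comparing the value of the objective at the estimator with its value at $\beta^*$.

For d), note that $L(\beta^*)\le2B$. Suppose that $L(\hat\beta)>L_B>2B$, and take $\beta^\circ$ on the segment from $\beta^*$ to $\hat\beta$ with $L(\beta^\circ)=L_B$. Since $l$ is concave, $l(\beta^\circ)\ge l^*-1$. Thus (3) gives $h^2(\pi_{\beta^\circ},\pi^*)\le Cc_B$.

On the other hand, $\|\eta^\circ_t\|\ge L_B/2$ for $t=1$ or $t=q$. For large $L_B$, (F1) and Markov's inequality show that $|\eta_t^\circ(X)|>2B+1$ and $|\eta_t^*(X)|\le2B$ hold together with probability at least $1/2$. On this event, $|F(\eta_t^\circ)-F(\eta^*_t)|$ is bounded below in terms of $B$ and $F$. The Hellinger distance dominates the total variation distance, so we obtain a contradiction for small $c_B$. □

### A.4. Proof of Theorem 2

By (2), each $\delta_t=\eta_t-\eta_{t-1}$ can be written as $\sum_\phi c_{t\phi}\phi$. Here, $\phi$ ranges over the functions $1$ and $1\pm x_j$, which take values in $[0,2]$. The weights are nonnegative and satisfy $\sum_{t,\phi}c_{t\phi}=L$.

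Fix an integer $M\ge1$ and draw independent Poisson variables $\nu_{t\phi}$ with means $Mc_{t\phi}$. Let $\mathrm E^\circ$ denote the expectation over these draws. Let $\eta_1'$ be $\eta_1$ with its coefficients rounded to multiples of $1/(n(p+1))$. Define a model $\pi'$ by

$$\delta_t^\circ=\frac1M\sum_\phi\nu_{t\phi}\phi,\qquad\delta'_t=\delta_t^\circ+\frac2M,\qquad\eta'_t=\eta'_{t-1}+\delta_t' .$$

Listing $M$, the nonzero coefficients of $\eta_1'$ and the pairs $(t,\phi)$ with multiplicity gives a code with $\mathrm E^\circ\operatorname{len}(\pi')\le C\Lambda(1+s+ML)+2\log M$.

We claim that, for all $x\in K$ and all $t$,

$$\mathrm E^\circ\log\pi'_t(x)\ge\log\pi_t(x)-\varepsilon,\qquad\varepsilon=\frac1n+\frac{2k+L}{M}. \tag{8}$$

The Poisson identity $\mathrm E^\circ[\nu g(\nu)]=\mathrm E^\circ[\nu]\,\mathrm E^\circ[g(\nu+1)]$ gives, with sums over $\phi(x)>0$,

$$\mathrm E^\circ\frac{\delta_t}{\delta'_t}\le\sum_\phi\mathrm E^\circ\frac{c_{t\phi}\phi}{\delta_t^\circ+\phi/M}=\sum_\phi\mathrm E^\circ\Big[\frac{\nu_{t\phi}\phi/M}{\delta_t^\circ};\ \nu_{t\phi}\ge1\Big]\le1 .$$

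Hence $\mathrm E^\circ\log\delta_t'\ge\log\delta_t$.

For $y\in[0,1]$, let $z_y=\eta_{t-1}+y\delta_t$, and define $z_y'$ accordingly. Then $z_y'-z_y$ is the sum of a constant of modulus at most $1/n+2k/M$ and a centered variable of variance at most $4L/M$. The function $\log f$ is 1-Lipschitz, and its second derivative is at least $-1/2$. Thus $\mathrm E^\circ\log f(z'_y)\ge\log f(z_y)-\varepsilon$.

For $2\le t\le q$, one has $\pi_t=\delta_t\int_0^1f(z_y)\,dy$. So (8) follows from Jensen's inequality with weights proportional to $f(z_y)$. For $t=1$ and $t=k$, use the same derivative bounds for $\log F$ and $\log(1-F)$.

By (8), the loglikelihood of $\pi'$ is on average at least $l(\beta)-n\varepsilon$. Since $h^2$ is bounded by the Kullback–Leibler divergence, also $\mathrm E^\circ h^2(\pi_\beta,\pi')\le\varepsilon$. Averaging Lemma 1 over $u=\pi'$ yields

$$h^2(\pi_\beta,\pi^*)\le\frac{2(l^*-l(\beta))}n+4\varepsilon+\frac{4(\mathrm E^\circ\operatorname{len}(\pi')+\log n)}{n}.$$

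The choice $M=\lceil(n(k+L)/((1+L)\Lambda))^{1/2}\rceil\le nk$ completes the proof. □

### A.5. Proof of Theorem 3

Let $\mathrm{KL}$ be the Kullback–Leibler divergence for one observation, and let $d_H$ be the Hamming distance. We use the following standard consequence of the Varshamov–Gilbert lemma and Birgé's version of Fano's lemma (Massart, 2007, Lemma 4.7 and Corollary 2.18).

**(F5)** Suppose that models $\pi^\omega$, $\omega\in\{\pm1\}^D$, satisfy $\mathrm{KL}(\pi^\omega,\pi^{\omega'})\le C\vartheta$ and $h^2(\pi^\omega,\pi^{\omega'})\ge c\,\vartheta\,d_H(\omega,\omega')/D$. If $\vartheta\le D/(16Cn)$, then every estimator has a loss of at least $c\vartheta/16$ with probability at least $1/10$ under some $\omega$.

If such a family exists for all $\vartheta\le\vartheta_{\max}$, the minimax risk is thus at least $c\min(D/n,\vartheta_{\max})$.

Below, $v_t$ denotes the difference between the $t$-th predictors under $\omega'$ and $\omega$. It is a linear form in $X$, so $\mathrm Ev_t^4\le3(\mathrm Ev_t^2)^2$. The Paley–Zygmund inequality gives

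$$\mathbb P\big(v_t^2\ge\tfrac12\mathrm Ev_t^2\big)\ge\tfrac1{12}. \tag{9}$$

For each $t$, the integrand of $h^2$ is at least $(F(\eta_t+v_t)-F(\eta_t))^2$. This is at least $c\min(1,v_t^2)$ if $|\eta_t|\le3$.

**• Global effects.** Take $\eta_1=\dots=\eta_q=\theta\sum_{j\le s}\omega_jx_j$ with $\vartheta=\theta^2s\le1$. Then $\mathrm{KL}\le\mathrm Ev_1^2/8\le\vartheta$. Since $\mathbb P(|\eta_1|>3)\le1/27$, (9) gives $h^2\ge c\theta^2d_H$. Hence

$$R(s,m,L)\ge c\min(1,s/n). \tag{10}$$

**• Category-specific effects.** Let $L<\infty$, $1\le d\le\min(m,s-1)$ and $z=(x_2,\dots,x_{d+1})$. For an integer $1\le M\le(q-1)/2$, put

$$a=\frac L{q-1},\qquad b=\Big\lfloor\frac{q-1}{2M}\Big\rfloor,\qquad\phi_\nu(t)=\Big(1-\frac{|t-1-(2\nu-1)b|}{b}\Big)_+,\quad\nu=1,\dots,M.$$

These tent functions have disjoint supports and vanish at $t=1$ and $t=q$. For $\omega_\nu\in\{\pm1\}^d$, so that $D=Md$, set

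$$\eta_t=-\frac L2+(t-1)a-Lx_1+\theta\sum_{\nu}\phi_\nu(t)\,\omega_\nu^\top z,\qquad0<\theta\le\min\Big\{\frac{L}{8Md},\frac1{\sqrt d}\Big\}.$$

Since $\theta d/b\le a/2$, all differences $\delta_t=\eta_t-\eta_{t-1}$ lie in $[a/2,3a/2]$ on $K$. The model therefore belongs to the class considered, and $|\eta_t+Lx_1|\le L/2$.

*Upper bound on the divergence.* For $2\le t\le q$, the logistic link gives

$$\log\pi_t=\log F(\eta_t)+\log(1-F(\eta_{t-1}))+\log(1-e^{-\delta_t}).$$

The second derivatives of the three terms are $-f$, $-f$ and at least $-\delta_t^{-2}$. Moreover, $v_1=v_q=0$, and $\pi_t+\pi_{t+1}\le\min(1,a)$ for $2\le t<q$. The score has mean zero, so Taylor's formula bounds the divergence at $x$ by

$$\min(1,a)\sum_tv_t^2\int_0^1f(\eta_t+yv_t)\,dy+\frac4{a^2}\sum_{t=2}^q\pi_t\,(v_t-v_{t-1})^2 .$$

The $v_t$ do not depend on $x_1$. Averaging over $x_1$ bounds each $f$-term by $1/(2L)$ and each of these $\pi_t$ by $a/L$. One also has $\sum_t\mathrm Ev_t^2\le C\theta^2dk$, $\sum_t\mathrm E(v_t-v_{t-1})^2\le C\theta^2dM/b$ and $ab\ge L/(4M)$. Therefore,

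$$\mathrm{KL}\le C\theta^2d\,\big(\min(1,k/L)+M^2/L^2\big). \tag{11}$$

*Wide tents.* At each $x$, at most $1+4/a$ indices satisfy $|\eta_t|\le1$. Given $z$, each index does so with probability at least $1/(2L)$. Bounding the maximum over these indices from below by their sum divided by $1+4/a$, and using (9), we obtain

$$h^2\ge\frac{c\min(1,a)}{L}\sum_t\mathrm E\min(1,v_t^2)\ge c\min(1,k/L)\,\theta^2d\ \frac{d_H}{D}.$$

If $M\le\min(k,L)$, the first term in (11) dominates. Then (F5) applies with $\vartheta=\min(1,k/L)\theta^2d$ and gives

$$R(s,m,L)\ge c\min\Big\{\frac{Md}n,\ \min\Big(1,\frac kL\Big)\min\Big(1,\frac{L^2}{M^2d}\Big)\Big\}. \tag{12}$$

Replacing $M$ by $\max(1,\lfloor M/4\rfloor)$ shows that (12) holds for every real $M\in[1,\min(k,L)]$.

*Narrow tents.* Take $L=1$ and $M=\lfloor(q-1)/2\rfloor$, so that $b=1$. Then $|\eta_t|\le3/2$, and only even indices $t<q$ are perturbed. For each of them, $\pi_t\le C/k$, and $\pi_t$ changes by at least $c|v_t|$. Hence $h^2\ge ck\theta^2d_H$. By (11), (F5) applies with $\vartheta=k^2\theta^2d$ and $\vartheta_{\max}\asymp1/d$. Thus

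$$R(s,m,1)\ge c\min\{kd/n,\ 1/d\}. \tag{13}$$

**• Conclusion.** Let $d_0=\min(m,s-1)\ge m/2$.

Part b) follows from (10) and from (13) with $d=\min(d_0,\lceil\sqrt{n/k}\rceil)$. All coefficients in these two constructions are bounded by one.

For a), let $M_0=(kn/d_0^{3/2})^{1/2}$. If $M_0<1$, then $(k\sqrt{d_0}/n)^{1/2}<s/n$, and (10) suffices by (4). Otherwise, use (12) with $d=d_0$, $M=\min(M_0,k)$ and $L=M\sqrt{d_0}$. Since $k/L\ge Md_0/n$, this gives the lower bound $c\min\{1,kd_0/n,(k\sqrt{d_0}/n)^{1/2}\}$. Together with (10) and (4), the claim follows.

For c), the cases $n\le3s$ and $n\le3k$ are covered by b). Otherwise, $3s<n\le3\sqrt m\,L'$ with $L'=\min(k,L)$, so that $L'\ge\sqrt{d_0}$. Apply (12) with intercept range $L'$, $d=d_0$ and $M=L'/\sqrt{d_0}$. □

### A.6. Proof of Theorem 4

**• Part a).** We may assume that $X$ is isotropic. Let $w_t=\theta\,\omega_t^\top X$ with $\omega_t\in\{\pm1\}^p$ for even $t\le q$, and let $w_t=0$ for all other $t\le k$. Thus $D\asymp kp$. Let $\vartheta=\theta^2p$ be at most a small constant $\vartheta_0$. Primes refer to $\omega'$, and $v_t=w'_t-w_t$.

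In the sequential model, take $\eta_t=w_t-\log k$. In the adjacent categories model, take $\eta_t=w_t-w_{t+1}$, so that $\pi_t\propto e^{w_t}$. Along the segment between two such models, the hazards in the first case and the probabilities in the second are at most $2e^{|w_t|+|w_t'|}/k$. Taylor's formula and (F1) give

$$\mathrm{KL}\le\frac Ck\sum_t\mathrm E\big[v_t^2e^{|w_t|+|w'_t|}\big]\le C\vartheta .$$

For even $t\le q$, let $A_t$ be the event that $|w_t|\le1$, $|w_t'|\le1$ and $\sum_je^{w_j}\le Bk$. For a large constant $B$ and small $\vartheta_0$, (F1) and the Cauchy–Schwarz inequality give $\mathrm E[v_t^2;A_t]\ge\mathrm Ev_t^2/2$.

On $A_t$, both models satisfy $\pi_{t-1}\ge c/k$ and $\pi_t/\pi_{t-1}=Q(w_t)$, with $Q(w)=ke^w/(k+e^w)$ or $Q(w)=e^w$. On $[-1,1]$, the function $Q$ and its derivative are bounded away from zero and infinity, uniformly in $k$.

The categories $t-1$ and $t$ contribute to the integrand of $h^2$ at least the squared distance of $(\sqrt{\pi_{t-1}},\sqrt{\pi_t})$ from the line spanned by $(1,\sqrt{Q(w'_t)})$. On $A_t$, this equals

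$$\pi_{t-1}\frac{\big(\sqrt{Q(w_t)}-\sqrt{Q(w'_t)}\big)^2}{1+Q(w_t')}\ge\frac{c\,v_t^2}{k}.$$

Hence $h^2\ge c\theta^2d_H/k\ge c\vartheta d_H/D$, and (F5) applies with $\vartheta_{\max}=\vartheta_0$.

**• Part b).** Let $a=1/(q-1)$. Put $w_t=\theta\,\omega_t^\top x$ for even $t<q$ and $w_t=0$ otherwise, where

$$\theta^2p=a^2\vartheta,\qquad\vartheta=c_0\min(kp/n,1/\Lambda)$$

and $c_0$ is small. First consider an auxiliary model with $X\sim N(0,I)$ and $\eta_t=(t-1)a+\bar w_t$, where $\bar w_t$ is $w_t$ clipped to $[-a/2,a/2]$.

All inner categories have probabilities of order $1/k$. So $\mathrm{KL}$ and $h^2$ are both of order $k\sum_t\mathrm E(\bar w_t-\bar w_t')^2$. Each $w_t$ is clipped with probability at most $4\vartheta$. By the Cauchy–Schwarz inequality, $\mathrm E(\bar w_t-\bar w'_t)^2\asymp\mathrm E(w_t-w_t')^2$. Thus (F5) applies with $D\asymp kp$. Under some $\omega$, the loss is at least $c\vartheta$ with probability at least $1/10$.

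Now condition $X$ on the symmetric convex set $K_\omega=\{x:\max_t|w_t|\le a/2\}$. The resulting distribution is centered and log-concave. On its support, the auxiliary model is an ordered cumulative logit model with $L(\beta)=1$. The discarded probability is at most

$$\tau=2k\,e^{-1/(8\vartheta)}\le2k\,(nkp)^{-1/(8c_0)} .$$

Conditioning changes the law of the sample by at most $n\tau$ in total variation and lowers the loss by at most $2\tau$. Since $\vartheta\ge c_0/(nkp)$, a small $c_0$ ensures $n\tau\le1/20$ and $2\tau\le c\vartheta/2$. The risk is therefore at least $c\vartheta/40$. □
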